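# Equilibrium Attacks against Model-based Incident Handlers: An Optimal Transport Limit Law for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines what rational attackers do to a control system guarded by a Bayesian incident handler. The plant is a finite, fully observed, irreducible Markov decision process with action-independent supports, in which invisible actions do not affect utilities. The attacker's objective is one of finitely many distinct scenarios, and the actuator is two-sided if there is more than one. The handler either takes hidden reactions that leave the dynamics unchanged or evicts the attacker. Its counteraction is effective and equally costly to all scenarios, and its prior is below its reaction threshold. It is shown that all Bayesian-Nash equilibria have the same limit as the horizon grows or discounting vanishes. Up to a short final phase, the attacked plant is close in total variation to the nominal plant conditioned on an explicit event. These events are the cells of an optimal transport of a Gaussian measure. Hence the handler identifies the scenario without becoming sure that there is an attack. For a single scenario, the attacker's payoff and the damage are a Gaussian value-at-risk and conditional value-at-risk.

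## I. INTRODUCTION

Risk assessment of a control system asks how much an intruder will cost, how often operators will be alarmed for nothing, and what the logs will reveal. When a model-based incident handler protects the system, the answers depend on a game, because the intruder adapts to the handler. Sasahara and Sandberg [1] formulated this game for Markov decision processes (MDPs). They showed that the handler's belief converges, and that a pure equilibrium attack eventually stops if the utilities are *detection-averse* and two further conditions hold. Detection aversion, however, is itself a property of the unknown equilibria, and the conclusion does not bound the damage.

This study computes the outcome of the game for long horizons. Strategies may be randomized and history-dependent, and the attacker may have one of several objectives. All assumptions concern the plant, the utilities, and the prior. The main ones are that reactions do not affect the dynamics except through eviction, that the counteraction is effective and has a common cost, and that the prior is below the reaction threshold. Several scenarios also require an actuator that can push the plant in both directions.

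Under these conditions, stated fully in Assumptions 1–3, we obtain a limit law for every sequence of equilibria. Each scenario has a score, given by a small quadratic program, and the cumulative scores of the nominal plant are asymptotically Gaussian. Optimal transport assigns one polyhedral cell of this Gaussian vector to each scenario. The attacker then behaves like the nominal plant conditioned on her own cell. This gives the exact leading terms of her payoff, the damage, and the false alarms. It also shows that different attackers separate completely from one another, although none separates from the nominal plant.

Several lines of work are related. The framework of [1] is developed in [2], which also treats bluffing. Attacks under an imposed Kullback–Leibler budget are studied in [3] for linear systems and in [4] for MDPs. The latter proves that the best gain over $T$ steps has order $\sqrt T$, and we use the same advantage function. Reputation theory bounds payoffs over all equilibria [5], [6], and our Lemma 2 is an entropy bound in the manner of [6]. Ekmekci and Maestri [7] characterize all equilibria of patient stopping games at the scale $T$. The payoff terms computed here vanish at that scale.

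Markov equilibria of scalar Brownian games have been solved in [8]–[10], where a Gaussian quantile already appears as the attacker's value [10, eq. (23)]. Gaussian transport problems govern informed trading in the zero-sum games of [11] and in the Kyle equilibrium constructed in [12]. Our duality formula and heat-kernel strategy follow ideas found there. The contribution of this paper is to prove that conditioning on transport cells is forced in every equilibrium of a discrete, nonzero-sum game with a controlled state, at the level of trajectory laws.

Sec. II sets up the game, and Sec. III derives the limit law. Sec. IV evaluates it on examples and gives a sharp threshold for passive bluffing. Sec. V concludes.

### Notation

Functions of an action or a reaction are extended linearly to mixed actions and to signed vectors. Sums over $k$ run over $\mathbb Z_+$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend on neither the horizon nor the equilibrium. All proofs are in the appendices.

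## II. MODELING AS A DYNAMIC SIGNALING GAME

### A. Motivating Example

Consider the water tank of [1], whose controller may have been hijacked. One intruder wants the level to be high, to cause overflow. Another wants it to be low, to cause shortage. The handler sees only the level, which also fluctuates with demand. An intruder who pushes too hard is removed, and one who never pushes causes no damage. We ask which trajectories each of them produces.

### B. System Description

The state set $\mathcal X$ and the action set $\mathcal A$ are finite, and $X_0$ is fixed. At step $k$ a *sender* chooses $A_k$, and $X_{k+1}$ is drawn from $p(\cdot|X_k,A_k)$. We write $P_af(x)$ for the expectation of $f(x')$, or of $f(x,x')$, under $x'\sim p(\cdot|x,a)$.

The sender's type is $\theta\in\{0,1,\dots,d\}$. Type $0$ is benign and runs a fixed stationary controller $b=b(x)$, possibly randomized. The other types are attack scenarios. The sender is malicious with probability $\pi_0\in(0,1)$. Given that she is malicious, scenario $i$ has probability $\nu_i>0$.

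Scenario $i$ earns $G_i(x,a)$ per step. Its nominal average is $u_i:=\sum_x\mu(x)G_i(x,b)$, where $\mu$ is the stationary distribution under $b$.

The *receiver* is the incident handler. We treat two models of it.

* **Model R (reversible reactions).** At each step the receiver chooses $r$ from a finite set that contains a passive reaction $r_0$. Scenario $i$ gets $G_i(x,a)-c(x,a,r)$, where $c(x,a,r_0)=0$. The receiver gets $U^{\rm b}(x,r)$ against the benign sender and $U^{\rm m}(x,a,r)$ against a malicious one.
* **Model E (eviction).** The receiver chooses a randomized stopping time $\tau\le\infty$. Before $\tau$, scenario $i$ gets $G_i(x,a)$ and the receiver gets $0$. From $\tau$ on, scenario $i$ gets $u_i-c$ per step, for a constant $c>0$. The receiver then gets $1-\pi^*$ per step against a malicious sender and $-\pi^*$ against the benign one, where $\pi^*\in(0,1)$.

Model R contains the numerical example of [1], and Model E describes disconnection. We set $\tau=\infty$ in Model R. The cost $c$ is common to all scenarios, although constant factors can be absorbed by rescaling $G_i$.

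**Assumption 1.**

(a) The support of $p(\cdot|x,a)$ does not depend on $a$, and the nominal chain is irreducible.

(b) If a mixed action $\rho$ satisfies $p(\cdot|x,\rho)=p(\cdot|x,b)$, then $G_i$, $c$, and $U^{\rm m}$ take the same values at $(x,\rho)$ as at $(x,b)$.

(c) If $d\ge2$, then for every $x$ the distribution $p(\cdot|x,b)$ lies in the relative interior of the convex hull of $\{p(\cdot|x,a):a\in\mathcal A\}$.

Condition (b) says that invisible attacks are harmless. It is automatic when the utilities do not depend on the action. Condition (c) says that the actuator is two-sided.

### C. Signaling Game Setup

Each player observes the states and his or her own past moves, and may randomize. Both maximize the expected sum of their utilities with weights $1=w_0\ge w_1\ge\dots\ge0$. Put

$$W_n:=\sum_{k\ge n}w_k<\infty,\qquad W_\infty:=0,\qquad s:=\Big(\sum_k w_k^2\Big)^{1/2}.$$

A horizon of $T$ steps gives $s=\sqrt T$, and a discount factor $\delta$ gives $s=(1-\delta^2)^{-1/2}$. An *equilibrium* is a Bayesian-Nash equilibrium between the receiver and the malicious types. One always exists. Indeed, the truncated games are finite, their payoffs converge uniformly, and any pointwise limit point of their equilibria in behavior strategies is an equilibrium.

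Let $\mathcal F_k:=\sigma(X_{0:k})$, and let $\rho^i_k$ be the conditional law of $A_k$ given $\mathcal F_k$ under type $i$. Let $\beta_k$ be the conditional law of the reaction in Model R, and the conditional probability of $\{\tau\le k\}$ in Model E. Each is determined by its owner's strategy, and the payoffs depend only on them. We may therefore take them as the strategies.

Write $\mathbb P^i$ and $\mathbb E^i$ for the law under type $i$, and set $\mathbb P^{\rm m}:=\sum_{i\ge1}\nu_i\mathbb P^i$. In Model E, the state path is continued after $\tau$ as if there had been no eviction. Let $L^i_k>0$ be the density of $\mathbb P^i$ with respect to $\mathbb P^0$ on $\mathcal F_k$, and let $L_k:=\sum_i\nu_iL^i_k$. The belief $\pi_k$ that the sender is malicious satisfies

$$\frac{\pi_k}{1-\pi_k}=\frac{\pi_0}{1-\pi_0}L_k .$$

In Model R, let ${\rm BR}(x,\pi,\rho)$ be the set of maximizers of $(1-\pi)U^{\rm b}(x,\cdot)+\pi U^{\rm m}(x,\rho,\cdot)$. Reactions are unobserved and do not move the state. Hence, in equilibrium, $\beta_k$ is supported on ${\rm BR}(X_k,\pi_k,\bar\rho_k)$ whenever $w_k>0$, where $\bar\rho_k:=\mathbb E^{\rm m}[\rho^\theta_k|\mathcal F_k]$. Define

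$$\pi^*:=\sup\{\pi:{\rm BR}(x,\pi,b)=\{r_0\}\text{ for all }x\},\qquad \mathcal R^*(x):=\bigcup_\rho{\rm BR}(x,1,\rho).$$

**Assumption 2.** In both models, $\pi_0<\pi^*$. In Model R, the following also hold.

(a) For every $x$, the reaction $r_0$ is the only maximizer of $U^{\rm b}(x,\cdot)$, and $c(x,b,r)>0$ for $r\ne r_0$.

(b) For every $i$, the MDP with reward $\max_{r\in\mathcal R^*(x)}\{G_i(x,a)-c(x,a,r)\}$ has optimal average reward less than $u_i$.

Condition (b) expresses an effective counteraction: an exposed attacker earns less than one who lies dormant. It implies $\pi^*<1$, since otherwise $r_0\in\mathcal R^*(x)$ for all $x$. The belief equals $\pi^*$ when $L_k$ equals

$$\ell:=\frac{\pi^*(1-\pi_0)}{(1-\pi^*)\pi_0}>1.$$

We study three quantities. The *excess payoff* $J_i$ is the equilibrium payoff of scenario $i$ minus $u_iW_0$. The *damage* and the *false-alarm burden* are

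$$D_i:=\mathbb E^i\sum_{k<\tau}w_k\big(G_i(X_k,A_k)-u_i\big),\qquad K:=\mathbb E^0\sum_kw_kc_k,$$

where $c_k:=c(X_k,b,\beta_k)$ in Model R and $c_k:=c\beta_k$ in Model E.

## III. ANALYSIS

Assumptions 1 and 2 are in force throughout this section, and so is Assumption 3 once it is stated. Limits are taken along any sequence of weights with $s\to\infty$, with an arbitrary equilibrium for each.

### A. Scores and Transport Cells

Let $v_i$ solve the Poisson equation $v_i(x)+u_i=G_i(x,b)+P_bv_i(x)$. The long-run advantage of an action is

$$g_i(x,a):=G_i(x,a)-u_i+P_av_i(x)-v_i(x),$$

so that $g_i(x,b)=0$.

**Definition 1 (Score).** For each $x$, the score $h_i(x,\cdot)$ is the function on the support of $p(\cdot|x,b)$ that solves

$$\min_h\ P_b(h^2)(x)\quad\text{s.t.}\quad P_bh(x)=0,\quad P_ah(x)\ge g_i(x,a)\ \ \forall a. \tag{1}$$

The score is the least noisy fine on transitions that makes every attack unprofitable. It vanishes exactly when $g_i\le0$, that is, when scenario $i$ has no long-run gain from attacking.

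**Assumption 3.** The scores $h_1,\dots,h_d$ are nonzero and pairwise distinct.

With $h:=(h_1,\dots,h_d)^\top$, define

$$\xi_k:=\frac{w_k}{s}h(X_k,X_{k+1}),\quad Z_n:=\sum_{k<n}\xi_k,\quad Z:=Z_\infty,\quad \Sigma:=\sum_x\mu(x)P_b(hh^\top)(x).$$

Under $\mathbb P^0$, the vector $Z$ converges in law to $\Xi\sim\mathcal N(0,\Sigma)$; see Appendix A. Their coordinates are written $Z^i$ and $\Xi^i$.

For $y,j\in\mathbb R^d$, use the convention $y_0=j_0=0$ and set

$$Y(y,j):=\max_{0\le i\le d}(y_i-j_i).$$

Let $\mathcal C_i(j)$ be the set of $y$ for which $i$ is the only maximizing index. Finally, put

$$\alpha_i:=\nu_i/\ell,\qquad H(j):=\sum_{i=1}^d\alpha_ij_i+\mathbb E\,Y(\Xi,j).$$

**Lemma 1.**

(a) Problem (1) has a unique solution. It has the form $h_i(x,x')=p(x'|x,\lambda_i)/p(x'|x,b)$, where $\lambda_i=\lambda_i(x)$ lies in the cone $\mathcal T_x:=\{t(\rho-b):t\ge0,\ \rho\text{ a mixed action}\}$ and $g_i(x,\lambda_i)=P_{\lambda_i}h_i(x)$. If $b(x)$ has full support, then $g_i(x,a)=P_ah_i(x)$ for all $a$.

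(b) The function $H$ has a unique minimizer $z$. The cells $\mathcal C_i:=\mathcal C_i(z)$ satisfy $\Pr(\Xi\in\mathcal C_i)=\alpha_i$ for $i\ge1$.

Any disjoint events $E_i$ of probabilities $\alpha_i$ satisfy $\sum_i\mathbb E[\Xi^i;E_i]\le H(z)$, with equality for the cells. Thus the cells solve a semi-discrete optimal transport problem [13].

### B. Bounds on the Belief

Measure the intensity of an attack by $e^i_k:=\|p(\cdot|X_k,\rho^i_k)-p(\cdot|X_k,b)\|_1$.

**Lemma 2.** For any strategies and any $t>0$,

$$\mathbb E^i\sum_k(e^i_k)^2\,1\{L_k\le t\}\le2(1+t/\nu_i)^2\log2 .$$

Lemma 2 limits an attacker only while the belief is moderate. Nothing so far prevents her from accepting exposure. To address this, define

$$\zeta_t:=\inf\{k:L_k>t\},\qquad N_\eta:=\mathbb E^{\rm m}\sum_kw_k1\{L_k>\ell+\eta\}.$$

**Lemma 3.** There is a constant $M\ge2\ell+2$ with the following property. Each equilibrium admits $\mathcal F_k$-measurable $\chi_k\in[0,1]$, equal to $1$ for $k<\zeta_M$ and to $0$ when $L_k\ge2M$, such that $B_i:=\mathbb E^i\sum_kw_k\chi_kg_i(X_k,\rho^i_k)$ satisfies

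$$\sum_i\nu_iJ_i+\ell'K+\kappa N_\eta\le\sum_i\nu_iB_i+C \tag{2}$$

for all $\eta\in(0,1]$ and $\ell'\in(1,\ell)$. Here $C$ depends on $(\eta,\ell')$, while the constant $\kappa>0$ depends on $\eta$ but not on $\ell'$. Moreover, $J_i$, $K$, and $N_\eta$ are $O(s)$, and

$$\mathbb E^{\rm m}W_{\zeta_{\ell+2\eta}}\le(\ell+2\eta)N_\eta/\eta. \tag{3}$$

Lemma 3 shows that the belief rarely exceeds the threshold by a fixed margin before the final phase. It plays the role of detection aversion in [1], but it is derived from the primitives.

### C. Bound on the False Alarms

The next lemma shows that holding the attackers' payoffs down requires false alarms.

**Lemma 4.** If $J_i/s\to j_i$ for all $i$ and $K/s\to\bar K$, then $\bar K\ge\mathbb E\,Y(\Xi,j)$.

The proof lets each scenario deviate by steering $Z$ into $\mathcal C_i(j)$. These sets are disjoint, so each false alarm is charged to essentially one of the deviations.

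### D. Limit Law

The two bounds meet, which gives the main result.

**Theorem 1.** Let Assumptions 1–3 hold in Model R or Model E. Take any sequence of weights with $s\to\infty$ and any equilibria. Take times $n$ with $W_n/s\to\infty$ and $W_n/s^2\to0$. Then the following hold for every scenario $i$.

(a) The likelihood ratio satisfies

$$\mathbb E^0\left|L^i_n-\frac{1\{Z\in\mathcal C_i\}}{\alpha_i}\right|\to0. \tag{4}$$

Hence the total variation distance between the laws of $X_{0:n}$ under $\mathbb P^i$ and under $\mathbb P^0(\,\cdot\,|Z\in\mathcal C_i)$ tends to zero. In Model E, $\mathbb P^i(\tau\le n)\to0$ as well.

(b) The payoff, the damage, and the false-alarm burden satisfy

$$\frac{J_i}{s}\to z_i,\qquad \frac{D_i}{s}\to\mathbb E[\Xi^i\,|\,\Xi\in\mathcal C_i],\qquad \frac Ks\to\mathbb E\,Y(\Xi,z).$$

Such times $n$ always exist, because $W_n$ decreases from at least $s^2$ to zero in steps of at most one. For horizon $T$, one can take $n=T-\lceil T^{3/4}\rceil$. The limits depend on the handler only through $\ell$. In particular, once the counteraction is effective, making it harsher does not change them.

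**Corollary 1 (Attribution without detection).** In the setting of Theorem 1, $\mathbb P^i(Z_n\in\mathcal C_i)\to1$, and $\pi_n\to\pi^*$ in $\mathbb P^i$-probability. The least sum of error probabilities of a test between $\mathbb P^0$ and $\mathbb P^{\rm m}$ based on $X_{0:n}$ tends to $1/\ell$.

Thus, if there is an attacker, the log identifies her objective with probability tending to one. Yet the same log leaves the handler, in the limit, exactly at its reaction threshold.

**Corollary 2 (Single scenario).** In the setting of Theorem 1, let $d=1$, $\sigma^2:=\Sigma$, and $\alpha:=1/\ell$. Then

$$\frac{J_1}{s}\to\sigma\,\Phi^{-1}(1-\alpha),\qquad \frac{D_1}{s}\to\frac{\sigma}{\alpha}\,\varphi\big(\Phi^{-1}(1-\alpha)\big).$$

These are the value-at-risk and the conditional value-at-risk of $\Xi$ at tail probability $\alpha$. In this case $H/\alpha$ is the Rockafellar–Uryasev function [14].

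*Remark:* The theorem has an informal market interpretation. A trajectory can carry attack probability up to $\ell$ times its nominal probability before the handler must react. Nominal bad luck is therefore a scarce resource for which the scenarios compete. The randomized reactions at the threshold act as prices, and the resulting allocation is efficient.

## IV. NUMERICAL EXAMPLES AND DISCUSSION

### A. Numerical Examples

We evaluate the formulas for horizon $T$ with $\pi_0=0.1$ and $\pi^*=0.5$, so that $\ell=9$.

First take the example of [1], which has a normal and an abnormal state. The nominal probabilities of moving to the abnormal state are $0.1$ and $0.2$, respectively, and the attack raises both by $0.1$. The attacker earns $1$ in the normal state, $2$ in the abnormal state, and $0$ under the aggressive reaction. Here $u_1=10/9$, the attack has advantage $1/9$ in both states, and $\sigma^2=88/729$. In every equilibrium, to leading order,

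$$J_1\approx0.42\sqrt T,\qquad D_1\approx0.59\sqrt T.$$

The expected number of malicious actions is $9D_1+O(1)\approx5.3\sqrt T$. The weaker attack in Table III of [1] has the same score, so it causes the same leading-order damage.

Next take the tank of Sec. II-A in Model E, with a low and a high level. Nominally the level persists with probability $0.8$. The action $a\in\{-1,0,1\}$ adds $0.1a$ to the probability of the high level, and $b=0$. Let $G_1$ be the indicator of the high level, and let $\nu_1=\nu_2=1/2$. Then $\Xi^1$ is standard normal, and $\sqrt T Z^1$ is the number of high steps minus $T/2$, up to $O(1)$.

| Second scenario | $\mathcal C_1$ | $\mathcal C_2$ | $(J_1,J_2)/\sqrt T$ | $(D_1,D_2)/\sqrt T$ |
|---|---|---|---|---|
| $G_2=1-G_1$ | $\Xi^1>1.59$ | $\Xi^1<-1.59$ | $(1.59,\,1.59)$ | $(2.02,\,2.02)$ |
| $G_2=2G_1$ | $1.22<\Xi^1<1.59$ | $\Xi^1>1.59$ | $(1.22,\,2.81)$ | $(1.39,\,4.04)$ |

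In the second row both attackers want a high level. The one with the smaller stake nevertheless avoids the highest outcomes, which she produces less often than the benign controller does.

### B. Discussion: Threshold for Passive Bluffing

Passive bluffing, proposed in [1], aims to deter an attacker who does not know whether the handler has modeled her scenario. Consider Model R with $d=1$ and two reactions $r_0,r_1$, where $c(x,a,r_1)>0$ everywhere. Suppose that $r_0$ is always strictly best against the benign sender, and $r_1$ against the malicious one. With probability $q$, independently of $\theta$, the handler is aware of the scenario. Otherwise it always plays $r_0$. The attacker does not observe which is the case.

Let $u^*(q)$ be the optimal average reward of $G_1-q\,c(\cdot,\cdot,r_1)$.

**Corollary 3.** In this setting, let Assumptions 1 and 3 hold and let $\pi_0<\pi^*$. There is a unique $q^*>0$ with $u^*(q^*)=u_1$. If $q>q^*$, then (4) and the limits in Corollary 2 hold and do not depend on $q$. If $q<q^*$, then every equilibrium has $D_1\ge(u^*(q)-u_1)W_0-C$, where $u^*(q)>u_1$.

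In the example of [1], $u^*(q)=11(1-q)/9$, so $q^*=1/11$. A ten percent chance of awareness gives the same leading-order damage as certain awareness. A nine percent chance gives damage linear in $T$.

## V. CONCLUSION

Under Assumptions 1–3, all equilibria against a model-based incident handler share one limit, in which each attacker conditions the nominal plant on her own transport cell. This yields exact risk formulas, attribution of the scenario, and a threshold for bluffing. The analysis does not cover partial observation, reactions that feed back into the dynamics other than by eviction, or several scenarios with a one-sided actuator.

## APPENDIX A: PRELIMINARY FACTS

*Lipschitz bound.* By Hoffman's bound [15], the distance from a point of a polytope to a nonempty subset defined by linear equations is at most a constant times the residual. With Assumption 1(b), this gives

$$|f(\rho)-f(b)|\le C\|p(\cdot|x,\rho)-p(\cdot|x,b)\|_1 \tag{5}$$

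when $f$ is $g_i(x,\cdot)$, $c(x,\cdot,r)$, or $U^{\rm m}(x,\cdot,r)$. By Assumption 2(a), for $f=c(x,\cdot,\beta)$ the constant can be replaced by $Cc(x,b,\beta)$.

*Full support.* If $d\ge2$, Assumption 1(c) provides a mixed action of full support with the same transitions as $b(x)$. By Assumption 1(b), substituting it for $b(x)$ changes neither the game nor (1). We therefore assume that $b$ has full support when $d\ge2$.

*Payoff identity.* For nonincreasing weights in $[0,1]$, the weighted sum of $v_i(X_{k+1})-v_i(X_k)$ is bounded by $2\|v_i\|_\infty$. Hence, for any strategy,

$$D_i=\mathbb E^i\sum_{k<\tau}w_kg_i(X_k,\rho^i_k)+O(1). \tag{6}$$

Consider a deviation $\hat\rho$ with $\|\hat\rho_k-b\|_1\le t$ for all $k$, and let $\hat{\mathbb E}$ be its expectation. In both models, (5), (6), and the equilibrium condition give

$$J_i\ge\hat{\mathbb E}\sum_kw_k\big[g_i(X_k,\hat\rho_k)-(1+Ct)c_k\big]-C. \tag{7}$$

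*Central limit theorem.* Let $Q_n:=\sum_{k<n}\xi_k\xi_k^\top$. By the Poisson equation, under $\mathbb P^0$ the matrix $hh^\top(X_k,X_{k+1})-\Sigma$ is a bounded martingale difference plus a term $f(X_k)-f(X_{k+1})$. Summing with weights $w_k^2/s^2$ gives $\mathbb E^0\|Q_\infty-\Sigma\|^2\le C/s^2$. The $\xi_k$ are martingale differences with $|\xi_k|\le C/s$. These two facts are the hypotheses of the martingale central limit theorem [16], so $Z$ converges in law to $\Xi$. Also, $\mathbb E^0|Z|^2\le C$, which gives uniform integrability. By Assumption 3, ties in $Y(\Xi,j)$ have probability zero for every $j$.

## APPENDIX B: PROOFS

### Proof of Lemma 1

(a) Work in $L^2(p(\cdot|x,b))$, and put $h_\lambda:=p(\cdot|x,\lambda)/p(\cdot|x,b)$. The pairs $(g_i(x,\lambda),h_\lambda)$ with $\lambda\in\mathcal T_x$ form a closed polyhedral cone. On this cone, $|g_i(x,\lambda)|\le C\|h_\lambda\|$ by (5). Hence $2g_i(x,\lambda)-\|h_\lambda\|^2$ attains its maximum at some $\lambda_i$.

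Put $h_i:=h_{\lambda_i}$. The first-order conditions are $g_i(x,\lambda)\le\langle h_i,h_\lambda\rangle=P_\lambda h_i$ on $\mathcal T_x$, with equality at $\lambda_i$. Since $P_bh_i=0$, the function $h_i$ is feasible in (1). Any feasible $h'$ satisfies

$$\langle h',h_i\rangle=P_{\lambda_i}h'\ge g_i(x,\lambda_i)=\|h_i\|^2,$$

so $h_i$ is the unique minimizer. If $b$ has full support, then $\mathcal T_x$ is a subspace and all the first-order conditions are equalities.

(b) Let $t:=\max(0,-j_1,\dots,-j_d)$. Jensen's inequality gives $H(j)\ge\sum_i\alpha_i(j_i+t)+(1-1/\ell)t$, so the convex function $H$ is coercive. Because ties are null, $\partial_iH(j)=\alpha_i-\Pr(\Xi\in\mathcal C_i(j))$. This proves existence and gives the cell masses.

Let $z$ and $z'$ be minimizers. Then $2Y(y,(z+z')/2)=Y(y,z)+Y(y,z')$ almost surely, and by continuity on the whole support of $\Xi$. An index that is maximal at the midpoint is therefore maximal at both $z$ and $z'$. Thus $Y(y,z)-Y(y,z')$ takes values among the numbers $z'_i-z_i$, $0\le i\le d$. It is continuous on a subspace, so it is constant. Every cell $\mathcal C_i(z)$, including $\mathcal C_0(z)$, has positive mass. Hence $z'_i-z_i=z'_0-z_0=0$ for all $i$. ∎

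### Proof of Lemma 2

Let $\tilde\pi_k:=L^i_k/(1+L^i_k)$. Let $p^i_k$ and $p^0_k$ be the conditional laws of $X_{k+1}$ under $\mathbb P^i$ and $\mathbb P^0$. Bayes' rule and Pinsker's inequality give

$$\mathbb E^i[\log\tilde\pi_{k+1}-\log\tilde\pi_k|\mathcal F_k]=D_{\rm KL}\big(p^i_k\,\|\,\tilde\pi_kp^i_k+(1-\tilde\pi_k)p^0_k\big)\ge\tfrac12(1-\tilde\pi_k)^2(e^i_k)^2.$$

The expectations of the left side sum to at most $\log2$. If $L_k\le t$, then $1-\tilde\pi_k\ge(1+t/\nu_i)^{-1}$. ∎

### Proof of Lemma 3

*Step 1: two estimates.* Let $a_k\in[0,1]$ be random variables that vanish when $L_k>2M$. Lemma 2 and the Cauchy–Schwarz inequality give

$$\mathbb E^i\sum_kw_ka_ke^i_k\le C\Big(\mathbb E^i\sum_kw_k^2a_k\Big)^{1/2}. \tag{8}$$

Next, let $\psi_k\in[0,1]$ be a fixed Lipschitz function of $\pi_k$, and let $S:=\mathbb E^{\rm m}\sum_kw_k\psi_k^2$. For any fixed $f:\mathcal X\to\mathbb R$, we claim

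$$\Big|\mathbb E^i\sum_kw_k\psi_k^2\big(f(X_k)-f(X_{k+1})\big)\Big|\le C(1+\sqrt S). \tag{9}$$

Summation by parts bounds the left side by $C+C\,\mathbb E^i\sum_kw_k|\psi_{k+1}^2-\psi_k^2|$. Moreover,

$$|\psi_{k+1}^2-\psi_k^2|\le C\psi_k|\pi_{k+1}-\pi_k|+C|\pi_{k+1}-\pi_k|^2.$$

The belief is a $[0,1]$-valued martingale under $(1-\pi_0)\mathbb P^0+\pi_0\mathbb P^{\rm m}$, so $\mathbb E^i\sum_k|\pi_{k+1}-\pi_k|^2\le1/(\pi_0\nu_i)$. The Cauchy–Schwarz inequality now yields (9).

*Step 2: decomposition in Model R.* Every stationary policy is irreducible, so the average-reward optimality equation of the MDP in Assumption 2(b) has a solution [17]. Subtracting $v_i$ from it, we obtain $f_i$ and $\gamma>0$ with

$$g_i(x,a)-c(x,a,r)\le-\gamma+f_i(x)-P_af_i(x)\qquad\text{for }r\in\mathcal R^*(x). \tag{10}$$

By compactness of the set of mixed actions, a reaction outside $\mathcal R^*(x)$ is suboptimal at belief one by a uniform margin. We can thus choose $M\ge2\ell+2$ such that best replies lie in $\mathcal R^*(X_k)$ when $L_k\ge M$, and such that $\ell\|c\|_\infty/M\le\gamma/2$. Define

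$$\psi_{2,k}:=\min\{1,(L_k/M-1)^+\},\qquad \psi_{1,k}:=\min\{1-\psi_{2,k},\,(2(L_k-\ell)/\eta-1)^+\},$$

and put $\chi_k:=1-\psi_{2,k}^2$, so that $\chi_k\ge\psi_{1,k}^2$. Both $\psi_{1,k}$ and $\psi_{2,k}$ are Lipschitz in $\pi_k$. Let $S_1$ and $S_2$ be the corresponding sums from Step 1. Since $\psi_{1,k}+\psi_{2,k}=1$ when $L_k>\ell+\eta$, we have $S_1+S_2\ge N_\eta/2$.

Using (6) and $K=\mathbb E^{\rm m}\sum_kw_kc_k/L_k$, we get

$$\sum_i\nu_iJ_i+\ell'K=\mathbb E^{\rm m}\sum_kw_k\Big[g_\theta(X_k,\rho^\theta_k)-c(X_k,\rho^\theta_k,\beta_k)+\frac{\ell'c_k}{L_k}\Big]+O(1).$$

Split each term according to $1=\psi_{2,k}^2+\chi_k$. By (10), the choice of $M$, and (9), the first part is at most

$$-\gamma S_2/2+C(1+\sqrt{S_2}). \tag{11}$$

The second part equals $\sum_i\nu_iB_i-\mathbb E^{\rm m}\sum_kw_k\chi_ky_k$, where $y_k:=c(X_k,\bar\rho_k,\beta_k)-\ell'c_k/L_k$.

*Step 3: the second part.* Consider steps with $w_k>0$. The reaction is $r_0$ whenever $L_k$ is below a positive constant, so $y_k$ is bounded.

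Call a step with $L_k\le2M$ *irregular* if $\|p(\cdot|X_k,\bar\rho_k)-p(\cdot|X_k,b)\|_1>\varepsilon$, and *regular* otherwise. By Jensen's inequality and Lemma 2, the expected number of irregular steps under $\mathbb P^{\rm m}$ is at most $C/\varepsilon^2$.

The receiver's objective is affine in the belief. Hence there is a state $x^*$ at which $r_0$ is strictly suboptimal against $b$ for every $\pi>\pi^*$. By (5), we can choose $\varepsilon=\varepsilon(\eta,\ell')$ so small that the following hold at regular steps.

* If $L_k\le(\ell+\ell')/2$, the reaction is $r_0$, and $y_k=0$.
* Otherwise, $y_k\ge(1-C\varepsilon-\ell'/L_k)c_k\ge0$.
* If $L_k\ge\ell+\eta/2$ and $X_k=x^*$, then $\beta_k(r_0)=0$, and so
$$y_k\ge\kappa_1:=\frac{\eta}{2(2\ell+\eta)}\min_{r\ne r_0}c(x^*,b,r).$$

Therefore $\chi_ky_k\ge\kappa_1\psi_{1,k}^21\{X_k=x^*\}-C\,1\{k\text{ is irregular}\}$.

By the Poisson equation, write $1\{x=x^*\}=\mu(x^*)+f(x)-P_bf(x)$. The term $P_bf(X_k)$ differs from $\mathbb E^i[f(X_{k+1})|\mathcal F_k]$ by at most $Ce^i_k$. Thus (8) and (9) give

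$$\mathbb E^{\rm m}\sum_kw_k\chi_ky_k\ge\kappa_1\mu(x^*)S_1-C(1+\sqrt{S_1}). \tag{12}$$

Absorb the square roots in (11) and (12) into half of the linear terms. This proves (2) with $\kappa=\frac14\min\{\kappa_1\mu(x^*),\gamma/2\}$.

*Step 4: Model E.* Write $\zeta:=\zeta_M$, and take $\chi_k:=1\{k<\zeta\}$. The receiver's payoff is a positive multiple of

$$V:=\mathbb E^{\rm m}W_\tau-\ell\,\mathbb E^0W_\tau .$$

For $t>\ell$, we have $\mathbb E^0W_{\zeta_t}\le\mathbb E^{\rm m}W_{\zeta_t}/t$. The receiver can deviate to $\zeta_t$, so $V\ge(1-\ell/t)\mathbb E^{\rm m}W_{\zeta_t}$. In particular,

$$V\ge\frac{\eta N_\eta}{\ell+\eta},\qquad \mathbb E^{\rm m}W_\zeta\le2V.$$

He can also deviate to $\tau\wedge\zeta$, which gives

$$\mathbb E^{\rm m}(W_\zeta-W_\tau)^+\le\ell\,\mathbb E^0W_\zeta\le2\ell V/M.$$

The sums for $B_i$ and for $D_i$ in (6) differ on the steps with $\zeta\le k<\tau$ and on those with $\tau\le k<\zeta$. Apply (5) and (8), with $a_k=\beta_k\chi_k$, to the latter. Then

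$$|D_i-B_i|\le\|g_i\|_\infty\,\mathbb E^i(W_\zeta-W_\tau)^++C(\mathbb E^iW_\tau)^{1/2}+C. \tag{13}$$

Choose $M\ge2\ell+2$ with $2\ell\max_i\|g_i\|_\infty/M\le c/4$. Since $\mathbb E^{\rm m}W_\tau=V+\ell K/c$, absorbing the square root gives

$$\sum_i\nu_i(D_i-B_i)\le cV/2+(\ell-\ell')K+C.$$

Finally, $\sum_i\nu_iJ_i+\ell K=\sum_i\nu_iD_i-cV$. Hence (2) holds with $\kappa=c\eta/(2(\ell+\eta))$.

*Step 5: the remaining claims.* By (5) and (8), $|B_i|\le Cs$. By (7) with $\hat\rho=b$, we have $J_i\ge-K-C$. Then (2) gives $(\ell'-1)K+\kappa N_\eta\le Cs$. So each $J_i$ is at least $-Cs$, and their weighted sum is at most $Cs$. This proves $J_i=O(s)$.

Under $\mathbb P^{\rm m}$, the process $1/L_k$ is a positive martingale. By the maximal inequality, after time $\zeta_{\ell+2\eta}$ the ratio $L_k$ stays above $\ell+\eta$ forever with conditional probability at least $\eta/(\ell+2\eta)$. This proves (3). ∎

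### Proof of Lemma 4

Fix $\varepsilon>0$. Constants in this proof may depend on $\varepsilon$. For $0\preceq Q\preceq\Sigma+\varepsilon I$, define

$$F_i(Q,y):=\varepsilon+\Pr\big(y+\mathcal N(0,\Sigma+2\varepsilon I-Q)\in\mathcal C_i(j)\big).$$

The covariance is at least $\varepsilon I$. Hence $F_i$ is continuous, and its $y$-derivatives up to order three are uniformly bounded. Also, $F_i\ge\varepsilon$ and $\sum_iF_i\le1+d\varepsilon$.

Suppose $Q':=Q+\xi\xi^\top\preceq\Sigma+\varepsilon I$. Then $F_i(Q,y)=\mathbb EF_i(Q',y+\mathsf N\xi)$, where $\mathsf N$ is a scalar standard normal variable. Expand both this expression and $F_i(Q',y+\xi)$ around $y$. The second-order terms coincide, and $\nabla F_i(Q,y)=\nabla F_i(Q',y)+O(|\xi|^2)$. Therefore

$$F_i(Q',y+\xi)-F_i(Q,y)=\nabla F_i(Q,y)^\top\xi+O(|\xi|^3). \tag{14}$$

Let $k^*$ be the first $k$ at which $Q_k\preceq\Sigma+(\varepsilon/2)I$ fails. For large $s$, we have $Q_{k\wedge k^*}\preceq\Sigma+\varepsilon I$ for all $k$. Define the $\mathbb P^0$-martingales

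$$m^i_k:=F_i(0,0)+\sum_{t<k\wedge k^*}\nabla F_i(Q_t,Z_t)^\top\xi_t .$$

Since $\sum_k|\xi_k|^3\le C/s$, (14) gives $|m^i_k-F_i(Q_{k\wedge k^*},Z_{k\wedge k^*})|\le C/s$ on every path. Thus, for large $s$,

$$m^i_k\ge\varepsilon/2,\qquad \sum_im^i_k\le1+d\varepsilon+C/s. \tag{15}$$

Let scenario $i$ deviate to

$$\hat\rho_k:=b(X_k)+1\{k<k^*\}\frac{w_k}{s\,m^i_k}\sum_{l=1}^d\partial_lF_i(Q_k,Z_k)\,\lambda_l(X_k).$$

This is within $C/s$ of $b$, and it is a mixed action for large $s$. For $d=1$, this holds because $\partial_1F_1\ge0$ and $\lambda_1\in\mathcal T_x$. For $d\ge2$, it holds because $b$ has full support.

By Lemma 1(a), the one-step likelihood ratio of $\hat\rho$ is $m^i_{k+1}/m^i_k$, and $g_i(X_k,\hat\rho_k)=P_{\hat\rho_k}h_i(X_k)$. So (7) becomes

$$m^i_0J_i\ge s\,\mathbb E^0[m^i_\infty Z^i]-(1+C/s)\,\mathbb E^0\sum_kw_km^i_kc_k-C.$$

Sum over $i$, apply (15), and divide by $s$. Since $Q_k\preceq Q_\infty$ and $Q_\infty\to\Sigma$ in probability, $\mathbb P^0(k^*<\infty)\to0$. Hence $(m^i_\infty,Z)$ converges in law to $(F_i(\Sigma,\Xi),\Xi)$. Using $m^i_0=\mathbb EF_i(\Sigma,\Xi)$, we obtain

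$$(1+d\varepsilon)\bar K\ge\sum_i\mathbb E\big[F_i(\Sigma,\Xi)(\Xi^i-j_i)\big].$$

As $\varepsilon\to0$, $F_i(\Sigma,\Xi)\to1\{\Xi\in\mathcal C_i(j)\}$ almost surely. By dominated convergence, the right side tends to $\mathbb E\,Y(\Xi,j)$. ∎

### Proof of Theorem 1

By Lemma 3, it suffices to argue along a subsequence on which $J_i/s\to j_i$ and $K/s\to\bar K$. Write $\zeta:=\zeta_M$, $\Lambda^i:=L^i_{\zeta\wedge n}$, and $\Lambda:=\sum_i\nu_i\Lambda^i$. These variables have $\mathbb P^0$-mean one. They are uniformly bounded, because one-step likelihood ratios are bounded.

*Step 1: upper bound.* By (3), $\mathbb P^{\rm m}(\zeta_{\ell+2\eta}\le n)\le Cs/W_n\to0$ for every $\eta\in(0,1]$. In particular, $\mathbb P^{\rm m}(\zeta\le n)\to0$. Also, $\mathbb E^0(\Lambda-\ell)^+\le2\eta+\mathbb P^{\rm m}(\Lambda>\ell+2\eta)$, so $\mathbb E^0(\Lambda-\ell)^+\to0$.

Since $g_i\le P_ah_i$, the steps $k<\zeta\wedge n$ contribute at most $s\,\mathbb E^iZ^i_{\zeta\wedge n}=s\,\mathbb E^0[\Lambda^iZ^i]$ to $B_i$. By (5) and (8), the other steps contribute at most $C(s^2\mathbb P^i(\zeta\le n)+W_n)^{1/2}=o(s)$. Thus

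$$B_i/s\le\mathbb E^0[\Lambda^iZ^i]+o(1). \tag{16}$$

Write $Y:=Y(Z,z)$, and define

$$\Delta:=\mathbb E^0\Big[|\ell-\Lambda|\,Y+\sum_i\nu_i\Lambda^i(Y-Z^i+z_i)\Big].$$

Every term of the integrand is nonnegative. Using $\Lambda=\ell-|\ell-\Lambda|+2(\Lambda-\ell)^+$, we find

$$\begin{aligned}\sum_i\nu_i\mathbb E^0[\Lambda^iZ^i]&=\sum_i\nu_iz_i+\ell\,\mathbb E^0Y-\Delta+2\,\mathbb E^0[(\Lambda-\ell)^+Y]\\&=\ell H(z)-\Delta+o(1).\end{aligned} \tag{17}$$

The last step uses the central limit theorem, the boundedness of $\Lambda$, and the Cauchy–Schwarz inequality.

*Step 2: the bounds meet.* Combine (2), (16), and (17). Pass to the limit, and then let $\ell'\uparrow\ell$, which is allowed because $\kappa$ does not depend on $\ell'$. This gives

$$\sum_i\nu_ij_i+\ell\bar K+\limsup\big(\kappa N_\eta/s+\Delta\big)\le\ell H(z).$$

By Lemma 4, the first two terms sum to at least $\ell H(j)$. Lemma 1(b) now forces

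$$j=z,\qquad \bar K=\mathbb E\,Y(\Xi,z),\qquad N_\eta=o(s),\qquad \Delta\to0.$$

Inequality (2) also gives $\liminf\sum_i\nu_iB_i/s\ge\ell H(z)$.

*Step 3: the law.* Consider the event on which the largest of $0,Z^1-z_1,\dots,Z^d-z_d$ exceeds the second largest by at least $t>0$. On this event, $\sum_i|\nu_i\Lambda^i-\ell\,1\{Z\in\mathcal C_i\}|$ is at most $2/t$ times the integrand of $\Delta$. The limiting probability of the complementary event vanishes as $t\to0$. Since $\Lambda^i$ is bounded,

$$\mathbb E^0\big|\Lambda^i-1\{Z\in\mathcal C_i\}/\alpha_i\big|\to0. \tag{18}$$

Moreover, $\mathbb E^0|L^i_n-\Lambda^i|\le2\,\mathbb P^i(\zeta\le n)\to0$. This proves (4). The claim on total variation follows by conditioning on $\mathcal F_n$, because $\mathbb P^0(Z\in\mathcal C_i)\to\alpha_i$.

*Step 4: the damage.* By (16) and (18), $\limsup B_i/s\le\mathbb E[\Xi^i|\Xi\in\mathcal C_i]$. The $\nu$-weighted sum of these upper bounds is $\ell H(z)$. By the last line of Step 2, each $B_i/s$ therefore converges to its bound.

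By (3) with $\eta=1$, $\mathbb E^{\rm m}W_\zeta\le(\ell+2)N_1=o(s)$. In Model R, (6) then gives $|D_i-B_i|\le C+C\,\mathbb E^iW_\zeta=o(s)$.

In Model E, $\mathbb E^{\rm m}W_\tau\le\mathbb E^{\rm m}W_\zeta+MK/c=O(s)$, so (13) gives $D_i-B_i=o(s)$. Finally, $\mathbb P^i(\tau\le n)\le\mathbb E^iW_\tau/W_n\to0$. ∎

### Proofs of the Corollaries

*Corollary 1.* We have $\mathbb E^0|Z-Z_n|^2\le CW_n/s^2\to0$, and the cell boundaries are null for $\Xi$. Hence $Z_n$ can replace $Z$ in (4), which gives the first claim. Summing (4) over $i$ shows that $L_n-\ell\,1\{Z\in\bigcup_{i\ge1}\mathcal C_i\}\to0$ in $L^1(\mathbb P^0)$. Together with (4), this gives $L_n\to\ell$ in $\mathbb P^i$-probability. The least sum of errors is $\mathbb E^0\min(1,L_n)$, which tends to $\sum_i\alpha_i=1/\ell$.

*Corollary 2.* Here $\mathcal C_1=(z_1,\infty)$ has mass $\alpha$ under $\mathcal N(0,\sigma^2)$. The formulas follow from Theorem 1(b).

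*Corollary 3.* The function $u^*$ is continuous and strictly decreasing to $-\infty$. Some advantage is positive by Assumption 3, so irreducibility gives $u^*(0)>u_1$. Hence $q^*$ exists and is unique.

The game between the attacker and the aware handler is Model R with cost $qc$, and $\mathcal R^*(x)=\{r_1\}$. If $q>q^*$, Assumption 2 holds, and neither $h_1$ nor $\ell$ depends on $q$. If $q<q^*$, the stationary policy that attains $u^*(q)$ earns at least $u^*(q)W_0-C$ against every receiver strategy. The claim then follows from $D_1\ge J_1$. ∎

## REFERENCES

[1] H. Sasahara and H. Sandberg, "Asymptotic security by model-based incident handlers for Markov decision processes," arXiv:2103.13121, 2021.

[2] H. Sasahara and H. Sandberg, "Asymptotic security using Bayesian defense mechanism with application to cyber deception," *IEEE Trans. Autom. Control*, 2024.

[3] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

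[4] E. D. Santi, G. Chen, and D. Gündüz, "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

[5] D. Fudenberg and D. K. Levine, "Maintaining a reputation when strategies are imperfectly observed," *Rev. Econ. Stud.*, vol. 59, 1992.

[6] O. Gossner, "Simple bounds on the value of a reputation," *Econometrica*, vol. 79, 2011.

[7] M. Ekmekci and L. Maestri, "Wait or act now? Learning dynamics in stopping games," *J. Econ. Theory*, art. 105541, 2022.

[8] A. Anderson and L. Smith, "Dynamic deception," *Amer. Econ. Rev.*, vol. 103, 2013.

[9] M. Ekmekci, L. Gorno, L. Maestri, J. Sun, and D. Wei, "Learning from manipulable signals," *Amer. Econ. Rev.*, vol. 112, 2022.

[10] E. Ekström, K. Lindensjö, and M. Olofsson, "How to detect a salami slicer: A stochastic controller-stopper game with unknown competition," arXiv:2010.03619, 2020.

[11] B. De Meyer, "Price dynamics on a stock market with asymmetric information," *Games Econ. Behav.*, vol. 69, 2010.

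[12] K. Back, F. Cocquemas, I. Ekren, and A. Lioui, "Optimal transport and risk aversion in Kyle's model of informed trading," arXiv:2006.09518, 2020.

[13] F. Aurenhammer, F. Hoffmann, and B. Aronov, "Minkowski-type theorems and least-squares clustering," *Algorithmica*, vol. 20, 1998.

[14] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, 2000.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[16] D. L. McLeish, "Dependent central limit theorems and invariance principles," *Ann. Probab.*, vol. 2, 1974.

[17] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994, Ch. 8.
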